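# A Computational Causal Hierarchy Theorem for Counterfactuals Determined by Experiments and a Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

The Causal Hierarchy Theorem says that experiments almost never determine all counterfactuals. We show that the two layers can remain apart even when, given a causal diagram, they do. On the three-variable instrumental diagram, with instrument and treatment ranging over bit strings, we construct models with eight units and three properties. Every interventional probability is computable in polynomial time. These probabilities and the diagram determine every counterfactual. Yet one probability of necessity, equal to 0 or 1, is EXP-hard to compute. The resulting lower bound on deterministic time is unconditional.

We then locate the obstacle graphically. For a fixed diagram whose confounded components are each complete or bow-free, a local criterion separates two cases. Deciding a counterfactual event that the experiments make certain or impossible either takes polynomial time or is hard for NEXP ∩ coNEXP. The criterion covers all diagrams if experiments also record natural values. When two confounded variables have incomparable parent sets, the hardness survives a small constant error in the experiments. For such a diagram, all succinctly given, realizable experimental distributions can be approximated by polynomial-size causal models if and only if NEXP ⊆ P/poly.

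## 1 Introduction

Suppose an agent can predict the result of every experiment on a system. What more does it need in order to explain an individual outcome? Bareinboim et al. [2021] give one answer. Their Causal Hierarchy Theorem (CHT) shows that, for almost every structural causal model (SCM), another model agrees on all interventions and disagrees on some counterfactual. Ibeling and Icard [2021] prove a topological version, and Emadi [2026] counts the missing bits. In each case, the agent lacks *information*.

For this reason, Bareinboim et al. [2021, footnote 4] regard the Pearl Causal Hierarchy as orthogonal to the hierarchies of computational resources. They also describe what to do when no information is missing: build any SCM that reproduces the experiments, and evaluate the counterfactual in it. Neural causal models follow this recipe under the constraints of a diagram [Xia et al. 2023].

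We study the cost of that recipe, and of every alternative to it. The agent is given the correct diagram and a fast program for all of Layer 2, and is promised that these determine the answer. It may still need exponential time. Doing and imagining are therefore separated in a second way, which persists when the information gap is closed.

Earlier work on complexity asks different questions. Without summation operators, satisfiability is no harder for causal languages than for probabilistic ones [Mossé et al. 2024]. With summation, satisfiability for linear languages rises to NEXP-completeness at Layer 3 [Dörfler et al. 2025], and Bläser et al. [2025] study it under graph constraints. Those results concern whether a list of statements has a model. Here a model is promised, its entire second layer is easy, and its third layer can be unique. The known NP-hardness of counterfactual bounds [Zaffalon et al. 2024] and of marginal compatibility [Pitowsky 1991] does not give this combination. When the SCM itself is known, counterfactual reasoning has treewidth comparable to associational reasoning [Han et al. 2023].

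Our constructions borrow from cryptography. In a zero-knowledge proof with two provers, each single interrogation can be simulated, while the answers to all possible questions contain a secret [Ben-Or et al. 1988, Dwork et al. 1992]. We treat an interrogation as an experiment and the table of answers as a unit. The protocol closest to ours is that of Crépeau et al. [2019]. To make Layer 3 unique, we use circuit masking [Ishai et al. 2003], with a variant of the masked multiplication of Trichina [2003] and a constant supply of reused randomness, as in Faust et al. [2017].

### 1.1 Roadmap of the Paper

Section 2 defines the task of computing Layer 3 from Layer 2. Section 3 states the computational hierarchy theorem. Section 4 studies which diagrams make the task hard and how large the fitted models must be. Section 5 concludes. Complete proofs are in Appendices A–E.

### 1.2 Notation

We fix an acyclic diagram $\mathcal G$ over endogenous variables $\mathbf V$, with parent sets $Pa(V)$. Each variable ranges over the bit strings of some length. These lengths grow with the input, while $\mathcal G$ does not.

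A *C-component* is a connected component of the bidirected edges. It is *complete* if every two of its members share a bidirected edge. It is *bow-free* if no two of them share both a bidirected and a directed edge.

EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}(n)}$. P/poly is the class of languages with polynomial-size circuits. For a language $\Lambda$, we write $\Lambda(\xi)\in\{0,1\}$ for membership of the string $\xi$. Reductions are polynomial-time and many-one.

## 2 Structural Causal Models and Cross-layer Computation

**Definition 2.1 (Compatible SCM).** An SCM is *compatible* with $\mathcal G$ if:

- each mechanism $f_V$ reads no endogenous variable outside $Pa(V)$;
- the exogenous variables $\mathbf U$ are finite-valued and mutually independent; and
- any two variables that read a common exogenous variable share a bidirected edge. ■

A *unit* is a value of $\mathbf U$. The *response function* of $V$ is the random function $R_V(pa)=f_V(pa,\mathbf U)$. We write $R_V(\mathbf v)$ whenever the assignment $\mathbf v$ covers $Pa(V)$. The joint law of the response functions determines Layer 3. Layer 2 is equivalent to the collection of numbers

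$$Q[\mathbf S](\mathbf v)=P\big(R_V(\mathbf v)=v_V\text{ for all }V\in\mathbf S\big)=P\big(\mathbf v_{\mathbf S}\mid do(\mathbf v_{\mathbf V\setminus\mathbf S})\big).\tag{2.1}$$

Two SCMs with the same ranges are *$\delta$-close* if, under every intervention, their distributions of $\mathbf V$ are within total variation distance $\delta$.

**Definition 2.2 (Layer 2 Presentation).** A *presentation* of an SCM's second layer is a Boolean circuit. Given an intervention $do(\mathbf x)$ and a prefix for each variable, it returns the exact rational probability, under $do(\mathbf x)$, that every variable begins with its prefix. ■

A presentation evaluates every Layer 2 term. It also lets us sample any experiment bit by bit.

A *query* is a list of interventions, or worlds, together with a circuit that tests the values one unit produces in those worlds. Its probability is a sum of Layer 3 terms.

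**Definition 2.3 (The Lifting Problem).** An instance of $\mathrm{LIFT}(\mathcal G)$ is a presentation and a query. It is promised that some compatible SCM has the presented second layer. It is also promised that all such SCMs give the query probability 1, or all give it probability 0. The task is to decide which. ■

The promises remove every difficulty of estimation, misspecification and identification.

## 3 Pearl Hierarchy—A Computational Perspective

Let $\mathcal G_{IV}$ be the instrumental diagram, $Z\to X\to Y$ with $X\leftrightarrow Y$.

**Example 3.1.** The instrument $Z$ gives a physician a list of permitted treatments. There are treatments $t_i,t_i'$ for $i=1,\dots,n$, and each cures half of the population. The lists are the pairs $\{t_i,t_i'\}$ and, for each $i<n$, one more pair. That pair is $\{t_i,t'_{i+1}\}$ if a bit $c_i$ is 0, and $\{t_i,t_{i+1}\}$ if it is 1.

Suppose experiments show that the physician cures every patient from every list. Then exactly one treatment on each list works for each patient, so $Y_{t_{i+1}}=Y_{t_i}\oplus c_i$. Whether a patient cured by $t_1$ would have been cured by $t_n$ is now determined. The answer is the parity of all the $c_i$, which no single experiment displays. ■

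The main theorem replaces this parity by an arbitrary computation.

**Theorem 3.1 (Computational CHT, informal version).** Given the instrumental diagram, Layer 3 can collapse to a polynomial-time Layer 2 and still require exponential deterministic time. ■

**Theorem 3.1 (Computational CHT, formal version).** Let $\Lambda\in\mathrm{EXP}$. From a string $\xi$ one can compute in polynomial time two treatments $t,t'$ and a presentation of the second layer of an SCM $\mathcal M_\xi$, compatible with $\mathcal G_{IV}$, such that:

1. $Y$ is binary, and $\mathcal M_\xi$ has eight equally likely units.
2. Every SCM compatible with $\mathcal G_{IV}$ that agrees with $\mathcal M_\xi$ on Layer 2 agrees with it on all of Layer 3.
3. The probability of necessity satisfies $P(Y_{t'}=0\mid X=t,Y=1)=\Lambda(\xi)$. ■

Item 2 is collapse in the sense of Bareinboim et al. [2021, Definition 27.9], taken within the class of compatible models.

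**Corollary 3.1.** For some $\varepsilon>0$, no deterministic algorithm solves $\mathrm{LIFT}(\mathcal G_{IV})$ in time $O(2^{N^\varepsilon})$ on inputs of size $N$. This holds even on the instances where Layer 3 collapses. ■

The idea of the proof is to place an entire computation inside each unit, masked by three random bits. The computation is checked through small overlapping windows. The masks give each window a fixed distribution, whatever the computation does, and an experiment sees only one window at a time. Layer 2 can therefore be written down without running the computation. Lists like those of Example 3.1 force overlapping windows to agree within each unit. Any model of the experiments must then contain the computation, and comparing two worlds removes the mask from its output.

The mechanisms of $\mathcal M_\xi$ are necessarily hard to evaluate. The same construction at other scales gives a version with small mechanisms and a version beyond computability.

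**Corollary 3.2 (Explicit and Countable Ranges).**

(a) Suppose the ranges are listed explicitly and Layer 2 is given as a table. A polynomial-time algorithm for the probability of necessity, correct on models with properties 1 and 2, would factor integers in polynomial time.

(b) Suppose $Z$ and $X$ may have countably infinite ranges. There is an eight-unit SCM compatible with $\mathcal G_{IV}$ whose Layer 2 terms are computable in polynomial time, but such that no compatible SCM with this second layer has computable two-world probabilities. This holds even if arbitrary exogenous variables are allowed. ■

## 4 The Cost of Lifting—A Graphical Perspective

In $\mathcal G_{IV}$, the confounded variables $X$ and $Y$ each have a parent that the other lacks. We now isolate this feature.

**Definition 4.1 (Crossed and Tame Diagrams).** A diagram is *crossed* if it has an edge $A\leftrightarrow B$ with neither of $Pa(A)$, $Pa(B)$ contained in the other. It is *tame* if, whenever $A\leftrightarrow B$ and $Pa(B)\not\subseteq Pa(A)$:

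(i) $Pa(A)\subseteq Pa(B)$; and

(ii) every bidirected neighbor of $A$ other than $B$ is a bidirected neighbor of $B$. ■

Markovian diagrams and the front-door diagram are tame. So is the complete diagram, which encodes only a temporal order. The instrumental diagram is crossed. The napkin diagram is neither. If all C-components are complete, a diagram is tame exactly when it is not crossed.

### 4.1 Crossed Diagrams

Exact collapse is fragile, so one might expect a small experimental error to remove the phenomenon. The next result shows that it does not.

**Theorem 4.1 (Robust Hardness).** Let $\mathcal G$ be crossed and let $\Lambda\in\mathrm{NEXP}\cap\mathrm{coNEXP}$. There is a constant $K$ with the following property. From $\xi$ one can compute in polynomial time a query $E$ with at most three worlds and a presentation of the second layer of a compatible SCM $\mathcal M_\xi$, such that

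$$|P^{\mathcal M}(E)-\Lambda(\xi)|\le K\delta$$

for every $\delta\ge0$ and every compatible $\mathcal M$ that is $\delta$-close to $\mathcal M_\xi$. ■

Thus the counterfactual is confined near 0 or near 1 throughout a neighborhood whose radius does not shrink with the input. Unlike Theorem 3.1, this theorem does not assert that all of Layer 3 is determined.

### 4.2 Tame Diagrams and the Dichotomy

**Theorem 4.2 (Efficient Lifting).** Let $\mathcal G$ be tame. For every presentation realized by a compatible SCM, there is a compatible SCM $\widehat{\mathcal M}$ with the same second layer that can be simulated efficiently. Specifically, one algorithm samples the joint outcome of any list of worlds in $\widehat{\mathcal M}$, within total variation $2^{-k}$, in time polynomial in $k$ and the sizes of the presentation and the list. It never returns an outcome of probability zero. In particular, $\mathrm{LIFT}(\mathcal G)$ is solvable in deterministic polynomial time. ■

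The construction extends the inclusion–exclusion approach that Tian et al. [2006] used for models without graphical constraints.

To cover all diagrams, we also consider experiments that record the value each variable would naturally have taken just before it is set [Richardson and Robins 2013]. Their data are the laws of $(R_V(\mathbf v))_{V\in\mathbf V}$, one for each full assignment $\mathbf v$. We call these the *recorded laws*. The problem $\mathrm{LIFT}^+(\mathcal G)$ is defined as in Section 2, with the recorded laws replacing Layer 2 in both the presentation and the promises.

**Theorem 4.3 (Dichotomy).**

(a) Suppose each C-component of $\mathcal G$ is complete or bow-free. If $\mathcal G$ is tame, $\mathrm{LIFT}(\mathcal G)$ is solvable in deterministic polynomial time. Otherwise every language in $\mathrm{NEXP}\cap\mathrm{coNEXP}$ reduces to it, and for some $\varepsilon>0$ it has no deterministic $O(2^{N^\varepsilon})$-time algorithm.

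(b) The same dichotomy holds for $\mathrm{LIFT}^+(\mathcal G)$, for every diagram $\mathcal G$.

(c) If $\mathcal G$ is crossed and its C-components are complete, the languages that reduce to $\mathrm{LIFT}(\mathcal G)$ are exactly those in $\mathrm{NEXP}\cap\mathrm{coNEXP}$. ■

### 4.3 The Size of Causal Models

Neural causal models of unrestricted size can reproduce the distributions of any compatible finite SCM [Xia et al. 2023]. We ask whether a small model suffices when the experimental distributions have a small description. A *circuit SCM* has uniform bit strings as exogenous variables and Boolean circuits as mechanisms. Its size is the total size of these circuits.

**Theorem 4.4 (Small Models).** Let $\mathcal G$ be crossed. There is a constant $\delta_0>0$ for which the following are equivalent.

1. $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.
2. There is a polynomial $p$ such that, for every $k$, every compatible SCM with a presentation of size $N$ is $2^{-k}$-close to a compatible circuit SCM of size at most $p(N+k)$.
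3. There is a polynomial $p$ such that every compatible SCM with a presentation of size $N$ is $\delta_0$-close to a compatible circuit SCM of size at most $p(N)$.

If instead $\mathcal G$ is tame and its C-components are complete, statement 2 holds unconditionally. ■

Adding $Z\to Y$ to the instrumental diagram makes it tame. So, unless $\mathrm{NEXP}\subseteq\mathrm{P/poly}$, imposing one *true* exclusion restriction can raise the size of the smallest well-fitting model from polynomial to superpolynomial.

## 5 Conclusions

A diagram and a complete set of experiments can determine every counterfactual without making counterfactuals computable in practice. This happens with three variables and eight units. For the classes in Theorem 4.3, a local graphical test tells when lifting is efficient.

Two limits remain. The unconditional lower bounds concern deterministic algorithms; excluding randomized polynomial time requires an assumption such as $\mathrm{BPP}\ne\mathrm{EXP}$. Also, without recorded natural values, we have not classified every diagram that has a C-component which is neither complete nor bow-free.

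## Appendix A Masking a Computation

Arithmetic on bits is modulo 2. A *NAND system* $\Phi$ is a set of constraints $\gamma=1+\alpha\beta$ on Boolean variables, where $\alpha,\beta,\gamma$ need not be distinct. The constraint $\alpha=1+\alpha\beta$ forces $\alpha=1$ and $\beta=0$, so constants are available. The system is *succinct* if its variables and constraints are named by the $m$-bit strings and a given circuit returns the three variables of each constraint.

We introduce the following *masked variables*:

- seed bits $r_1,r_2,r_3$, together with $d=r_1+r_2$ and $e=r_1+r_1r_2+r_3$;
- a variable $\bar\alpha$ for each variable $\alpha$ of $\Phi$;
- four new variables $g_1,\dots,g_4$ for each constraint.

The constraint $\gamma=1+\alpha\beta$ is replaced by five equations:

$$
\begin{aligned}
g_1&=\bar\beta+d, & g_2&=\bar\alpha r_2+r_3, & g_3&=g_1r_1+g_2,\\
g_4&=1+\bar\alpha g_1+g_3, & \bar\gamma&=g_4+e.
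\end{aligned}\tag{A.1}
$$

A *window* $a$ is a tuple of at most five masked variables, with a law $\mu_a$. There are eight types.

- The seed window is $(r_1,r_2,r_3,d,e)$. Under its law the seed is uniform, and $d,e$ are computed from it.
- The singleton windows $(r_1)$ and $(\bar\alpha)$ have the uniform law.
- Each equation of (A.1) gives a window consisting of its variables. Under its law the variables on the right are independent and uniform, and the one on the left is computed from them.

A window is named by its type followed by an $m$-bit index. The seed window and $(r_1)$ thereby occur in many copies, which we treat as different windows. The contents and law of a window are computable in polynomial time from its name and the circuit for $\Phi$.

A *reading* assigns a tuple $b_a$ to every window $a$. A set of windows is *coherent* if each $b_a$ lies in the support of $\mu_a$ and any two agree on their shared variables. The *decoded* value of $\alpha$ is $b_{(\bar\alpha)}+b_{(r_1)}$, using one fixed copy of $(r_1)$.

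**Lemma A.1 (Masking).**

1. Given a solution of $\Phi$ and a seed, setting $\bar\alpha=\alpha+r_1$ extends uniquely to a solution of all the masked equations. Call the resulting reading *honest*. For a uniform seed, each window $a$ of the honest reading has law $\mu_a$.
2. Each constraint has a set of at most ten windows whose coherence implies that the decoded values satisfy it.
3. If all windows are coherent, the reading is the honest reading of some solution and seed.

*Proof.* Write $\alpha=\bar\alpha+r_1$, and likewise for $\beta,\gamma$. The first four equations of (A.1) define $g_1,\dots,g_4$ and give

$$g_1=\beta+r_2,\qquad g_4=1+\alpha g_1+\bar\alpha r_2+r_3=1+\alpha\beta+r_1r_2+r_3.$$

The fifth equation is therefore equivalent to $\gamma=1+\alpha\beta$. This proves the unique extension in item 1, and item 3. It also proves item 2, using the five equation windows, the seed window, $(r_1)$, and the singletons of $\bar\alpha,\bar\beta,\bar\gamma$.

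It remains to check the laws. The right-hand variables of the five equations are

$$(\beta+r_1,\ r_1+r_2),\quad(\alpha+r_1,\ r_2,\ r_3),\quad(\beta+r_2,\ r_1,\ g_2),\quad(\alpha+r_1,\ \beta+r_2,\ g_3),\quad(g_4,\ e).$$

Each of $g_2,g_3,g_4$ is $r_3$ plus a function of $(r_1,r_2)$, and $g_4+e=\gamma+r_1$. So every tuple is uniform. The seed and singleton windows are immediate. ■

## Appendix B Placing the Windows in a Diagram

Throughout this appendix, $\Phi$ is a satisfiable succinct system. Variables not mentioned are binary with constant mechanism 0. Parents not displayed in a response function are set to 0.

**Lemma B.1 (Crossed Diagrams).** Let $\mathcal G$ be crossed. From the circuit for $\Phi$ alone, one can compute in polynomial time a presentation of the second layer of a compatible SCM $\mathcal M_\Phi$. Moreover, every unit of every compatible SCM $\mathcal M$ with these ranges defines a reading, such that:

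1. each decoded value is computable in polynomial time from at most three potential responses; and
2. if $\mathcal M$ is $\delta$-close to $\mathcal M_\Phi$, any two windows are coherent with probability at least $1-70\delta$.

*Proof.* Fix a solution of $\Phi$ and an edge $A\leftrightarrow B$ with incomparable parent sets.

*Case 1: one endpoint is a parent of the other.* Name the endpoints so that $X\to Y$, and choose $Z\in Pa(X)\setminus Pa(Y)$. By acyclicity, $Z\neq Y$.

Treatments are pairs $t=(a,b)$ of a window and a tuple. A value $z$ of $Z$ encodes two windows $a,a'$ and a position in each. If $a\ne a'$ and the two positions hold the same masked variable, its list $T(z)$ consists of

- the pairs $(a,b)$ with $b\in\operatorname{supp}\mu_a$ that give this variable the value 1, and
- the pairs $(a',b)$ with $b\in\operatorname{supp}\mu_{a'}$ that give it the value 0.

For every other $z$, the list is $T_a=\{(a,b):b\in\operatorname{supp}\mu_a\}$.

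In $\mathcal M_\Phi$ the only exogenous variable is the uniform seed, read by $X$ and $Y$. Put $Y_{(a,b)}=1$ exactly when the honest reading has $b_a=b$. Each list then has exactly one member with $Y_t=1$, and we let $X_z$ be that member. The events $\{Y_t=1\}$, $t\in T(z)$, are nonempty and partition the eight seeds, so $|T(z)|\le8$. Let $Z$ be constant, with the list of the fixed window $(r_1)$.

By Lemma A.1, $P(Y=1\mid do(X=(a,b)))=\mu_a(b)$. Under $do(z)$, the treatment is $(a,b)\in T(z)$ with probability $\mu_a(b)$, and $Y=1$. Hence every interventional distribution has bounded support and can be listed without knowing the solution. This gives the presentation.

In an arbitrary compatible $\mathcal M$, the response $Y_t$ does not depend on $z$. Let $b_a$ be the largest $b\in\operatorname{supp}\mu_a$ with $Y_{(a,b)}=1$, or the smallest element of the support if there is none. For a singleton window this gives $b_a=Y_{(a,1)}$, so decoding uses two worlds.

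Suppose $\mathcal M$ is $\delta$-close to $\mathcal M_\Phi$. Let $N_z$ count the $t\in T(z)$ with $Y_t=1$. Then

$$P(N_z\ge1)\ge P\big(X_z\in T(z),\,Y_{X_z}=1\big)\ge1-\delta,\qquad \mathbb E[N_z]\le1+8\delta.\tag{B.1}$$

So $P(N_z\ge2)\le9\delta$ and $P(N_z\ne1)\le10\delta$.

Consider the lists $T_a$ and $T_{a'}$, and one list for each variable shared by $a$ and $a'$. There are at most seven. Suppose each has count 1. Then for every shared variable, exactly one of "$b_a$ gives it 1" and "$b_{a'}$ gives it 0" holds, so the two windows agree. This proves item 2.

*Case 2: neither endpoint is a parent of the other.* Choose $J\in Pa(A)\setminus Pa(B)$ and $I\in Pa(B)\setminus Pa(A)$. The four variables are distinct.

Identify the masked variables with distinct elements of an explicit field $\mathbb F_{2^\ell}$, where $\ell=O(m)$. A *key* is a uniformly random polynomial $\kappa$ of degree at most 9 over this field. The *pad* of a masked variable is the first bit of the value of $\kappa$ there. Any ten distinct pads are independent and uniform, and each is $\mathbb F_2$-linear in the bits of $\kappa$.

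A *question* $q$ consists of a flag and a window name. It asks for the key if the flag is set, and for the window otherwise. The answer $\mathrm{Ans}(q)$ is accordingly $\kappa$, or the honest reading of the window with each entry's pad added. Answers are extended by zeros to a common length.

In $\mathcal M_\Phi$, the variables $I,J$ range over questions and are constant. Both $A$ and $B$ read the seed and the independent key, and

$$A\leftarrow\mathrm{Ans}(J),\qquad B\leftarrow\mathrm{Ans}(I).$$

The joint law of two answers does not depend on the solution:

- Two key questions return the same uniform key.
- Two window questions return independent uniform bits for the distinct variables involved.
- The key and a window $a$ return $\kappa$ and $b+\mathrm{pads}(\kappa)$, where $b\sim\mu_a$ is independent of $\kappa$.

Prefix probabilities follow by enumerating $b$ and counting solutions of linear equations. This gives the presentation.

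In an arbitrary compatible $\mathcal M$, write $A_q$ and $B_q$ for the responses to $J=q$ and $I=q$. Fix one key question. Define $b_a$ by removing from $B_a$ the pads given by $B_{\rm key}$. Decoding then uses three worlds.

Each pair $(A_q,B_{q'})$ is the outcome of one experiment. It therefore lies in the support of $(\mathrm{Ans}(q),\mathrm{Ans}(q'))$ except with probability $\delta$. Suppose this holds for all nine pairs from $\{\mathrm{key},a,a'\}$. Then $A_q=B_q$ for these questions, so every pair $(B_q,B_{q'})$ also lies in that support. By the three laws above, $a$ and $a'$ are coherent. The failure probability is at most $9\delta$. ■

**Lemma B.2 (Other Diagrams That Are Not Tame).** Suppose $\mathcal G$ is not tame. The conclusions of Lemma B.1, for $\delta=0$, hold with the recorded laws in place of Layer 2. They hold for Layer 2 itself if every C-component is complete or bow-free.

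*Proof.* Suppose first that $\mathcal G$ is crossed. The Layer 2 claim is Lemma B.1. For recorded laws, use Case 2 for any crossed edge. Give $I,J,A,B$ a common range and read questions from initial segments, so that $I=A$ or $J=B$ is allowed. The recorded law at $\mathbf v$ is that of $(\mathrm{Ans}(v_J),\mathrm{Ans}(v_I))$, with all other coordinates constant. The proof of Case 2 applies unchanged.

If $\mathcal G$ is not crossed, condition (ii) of Definition 4.1 fails. So there are distinct variables $S\leftrightarrow A\leftrightarrow B$, with no bidirected edge between $S$ and $B$, and some $I\in Pa(B)\setminus Pa(A)$. Their C-component is not complete. For the Layer 2 claim it is therefore bow-free, and no directed edge joins $A$ to $S$ or to $B$.

Let $S$ and $A$ read a uniform exogenous question $q$. Let $A$ and $B$ read the seed and key. Put

$$S\leftarrow q,\qquad A\leftarrow(q,\mathrm{Ans}(q)),\qquad B\leftarrow\mathrm{Ans}(I).$$

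If $I\notin\{S,A\}$, it is a constant question. If $I=A$, which is needed only for recorded laws, $B$ reads the first part of the value of $A$.

A prefix event that constrains the second part of $A$ fixes $q$, and so involves two known questions. Any other prefix event involves a prefix of $q$ and at most one answer. The law of a single answer depends only on the flag and window type, which are the first bits of its question. So the required presentations are computable in polynomial time.

Now let $\mathcal M$ be compatible and have the same data. The data include the laws of $(R_S,R_A)$ and of $(R_A,B_{q'})$ for every $q'$. At Layer 2, this uses the absence of the directed edges noted above. Hence the first part of $R_A$ equals $R_S$ almost surely. It is uniform, and by compatibility it is independent of the whole response function of $B$.

Fix a value of that response function with positive probability. For each $q$, some unit of positive probability has this response function and $R_S=q$. Let $A_q$ be the second part of $R_A$ in that unit. Every pair $(A_q,B_{q'})$ lies in the support of $(\mathrm{Ans}(q),\mathrm{Ans}(q'))$. As in Case 2, the reading defined by $B$ is coherent. ■

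## Appendix C The Lower Bounds

We use two standard results; see Arora and Barak [2009].

**Tableau theorem.** For $\Lambda\in\mathrm{EXP}$, one can compute from $\xi$ in polynomial time a succinct NAND system with exactly one solution, in which a designated variable $o$ equals $\Lambda(\xi)$. This is the computation tableau written with NAND gates, with inputs and unused variables tied to constants.

**PCP theorem for NEXP** [Babai et al. 1991, Arora et al. 1998]. Every NEXP language has a polynomial-time randomized verifier that nonadaptively reads a constant number of bits of an exponentially long proof. Members have a proof that is always accepted. For nonmembers, every proof is rejected with probability at least $1/2$.

*Proof of Theorem 3.1.* Apply Case 1 of Lemma B.1 to the tableau system. Item 1 holds by construction.

Let $\mathcal M$ be compatible and have the same second layer. Almost surely all windows are coherent. By Lemma A.1 and uniqueness of the solution, the reading is the honest reading of the seed shown in the seed window. Every list has count 1 almost surely, so $Y_{(a,b)}$ is the indicator of $b_a=b$ for $b\in\operatorname{supp}\mu_a$. In particular, the seed is uniform. Treatments outside these supports almost surely have response 0. By (B.1), $X_z$ is the unique member of $T(z)$ with response 1. Finally, $Z$ is constant.

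Thus all response functions are the same functions of a uniform seed as in $\mathcal M_\xi$. This proves item 2.

Let $t=((r_1),1)$ and $t'=((\bar o),1)$. The event $\{X=t,Y=1\}$ is $\{r_1=1\}$, and $Y_{t'}=o+r_1$. This proves item 3. ■

*Proof of Corollary 3.1.* By the time hierarchy theorem, some $\Lambda\in\mathrm{EXP}$ is not decidable in time $O(2^n)$. Use the query $Y_t\ne Y_{t'}$, which has probability $\Lambda(\xi)$. The instances have size $O(n^c)$ for some $c$, so any $\varepsilon<1/c$ works. ■

*Proof of Corollary 3.2.* (a) An integer has a unique sorted prime factorization, and a polynomial-size circuit checks a canonical encoding of it. This gives a polynomial-size NAND system with one solution. Let $o$ be any bit of the factorization. Names now have logarithmic length, so the construction above has polynomial-size tables, and its probability of necessity equals that bit.

(b) Take a variable $o_j$ for each Turing machine $j$. For each pair $(j,1^s)$, take a constraint forcing $o_j=c$ if machine $j$ halts on input $j$ within $s$ steps with output $c\in\{0,1\}$. For other pairs, repeat the constraint that defines the constants. The system is satisfiable, and each constraint is computable in polynomial time from its name.

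Case 1 of Lemma B.1 applies with countably many windows, since a countable union of null events is null. So in every compatible model with this second layer, the decoded $o_j$ almost surely equals $c$ whenever machine $j$ outputs $c$ on input $j$.

Suppose an algorithm approximated $P(\text{decoded }o_j=1)$ within $1/3$ for all $j$. Rounding and negating would give a total computable function $h$. For an index $j$ of $h$, we would have $h(j)=1-h(j)$, a contradiction. ■

**Lemma C.1.** Let $\Lambda_0,\Lambda_1\in\mathrm{NEXP}$. From $\xi$ one can compute in polynomial time a succinct NAND system with a variable $o$, whose constraints form groups of bounded size. If $\xi\in\Lambda_c\setminus\Lambda_{1-c}$, then the system is satisfiable, and every assignment with $o\ne c$ violates a constraint in at least half of the groups.

*Proof.* Take variables for $o$ and for the bits of two proofs, one for each PCP verifier. For each random string, take a bounded-size NAND circuit testing that the verifier for $\Lambda_o$ accepts its proof, and force its output to be 1. These circuits are the groups. The claims are the completeness and soundness of the verifiers. ■

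*Proof of Theorem 4.1.* Apply Lemma C.1 with $\Lambda_1=\Lambda$ and $\Lambda_0$ its complement. Then apply Lemma B.1, and let $E$ say that the decoded $o$ is 1.

In a $\delta$-close compatible model, Lemma A.1(2) and a union bound show that each constraint is violated with probability $O(\delta)$. The expected fraction of violated groups is therefore $O(\delta)$. This fraction is at least $1/2$ whenever the decoded $o$ differs from $\Lambda(\xi)$. So that event has probability $O(\delta)$. ■

## Appendix D Tame Diagrams

*Proof of Theorem 4.2.* Let $\mathcal M$ be a compatible model with the presented second layer. A *block* is a connected component of the graph formed by those bidirected edges whose endpoints have equal parent sets. We add the blocks in order of nondecreasing number of parents.

The induction hypothesis concerns the set $\mathbf V'$ of variables added so far. It says that their response functions have been constructed compatibly with $\mathcal G$, and that $Q[\mathbf S](\mathbf v)$ agrees with $\mathcal M$ for all $\mathbf S\subseteq\mathbf V'$ and all $\mathbf v$. Parents outside $\mathbf V'$ are simply arguments of these functions.

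*Structure.* Let $\mathbf H$ be the next block and $\mathbf W$ its common parent set. Suppose $B\in\mathbf H$ has a bidirected neighbor $A\in\mathbf V'$. Then $Pa(A)\ne\mathbf W$ and $|Pa(A)|\le|\mathbf W|$, so $\mathbf W\not\subseteq Pa(A)$. By tameness, $Pa(A)\subset\mathbf W$, and every other neighbor of $A$ is a neighbor of $B$.

Let $\mathbf K_1,\dots,\mathbf K_s$ be the C-components of the subgraph on $\mathbf V'$ that have a neighbor in $\mathbf H$. Let $\mathbf C_i$ be the set of neighbors of $\mathbf K_i$ in $\mathbf H$. Repeating the last argument along paths in $\mathbf K_i$ shows that:

- all parents of members of $\mathbf K_i$ lie in $\mathbf W$;
- every member of $\mathbf C_i$ is a neighbor of every member of $\mathbf K_i$; and
- the members of $\mathbf C_i$ are pairwise neighbors.

*Traces.* Put $\mathbf K=\bigcup_i\mathbf K_i$. For a value $\mathbf w$ of $\mathbf W$, the *trace* at $\mathbf w$ records $R_V(\mathbf w)$ for $V\in\mathbf K\setminus\mathbf W$. For $V\in\mathbf K\cap\mathbf W$, it records only whether $R_V(\mathbf w)=w_V$.

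Let $\mathbf S\subseteq\mathbf K\cap\mathbf W$, and intervene to set $\mathbf W\setminus\mathbf S$ according to $\mathbf w$. By induction in topological order, $\mathbf S$ takes the values in $\mathbf w$ exactly when $R_V(\mathbf w)=w_V$ for all $V\in\mathbf S$. On this event, each $V\in\mathbf H\cup(\mathbf K\setminus\mathbf W)$ takes the value $R_V(\mathbf w)$.

Inclusion–exclusion over $\mathbf S$ therefore computes the joint probability of any trace and any prefixes of $R_{\mathbf H}(\mathbf w)$ from a bounded number of calls to the presentation. It also expresses the law of the trace through the $Q[\cdot]$ of subsets of $\mathbf V'$. By the induction hypothesis, the trace has the same law in the new model as in $\mathcal M$.

*Construction.* Independently for each $\mathbf w$, draw $R_{\mathbf H}(\mathbf w)$ from its conditional law in $\mathcal M$ given the trace at $\mathbf w$.

To see that this is compatible with $\mathcal G$, let $\mathbf U_i$ be the exogenous variables that $\mathbf K_i$ reads in $\mathcal M$. These sets are disjoint, and within $\mathbf H$ only $\mathbf C_i$ reads $\mathbf U_i$. Conditioning on the trace conditions each $\mathbf U_i$ separately and leaves the other exogenous variables unchanged.

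In the new model, let $\mathbf C_i$ read all the exogenous variables of $\mathbf K_i$, so that its members can compute their part of the trace. Let them also share a table. For every $\mathbf w$ and every possible value of that part of the trace, the table holds an independent conditional sample of $\mathbf U_i$. For each remaining exogenous variable that $\mathbf H$ reads in $\mathcal M$, supply an independent copy for each $\mathbf w$, with the same readers in $\mathbf H$.

Evaluating the original mechanisms of $\mathbf H$ on these samples gives the required conditional law. By the three structural facts, the readers of each new exogenous variable are pairwise neighbors.

Now fix $\mathbf v$, and let $\mathbf w$ be its restriction to $\mathbf W$. The part of the event (2.1) concerning $\mathbf H\cup\mathbf K$ is a function of the trace and $R_{\mathbf H}(\mathbf w)$, whose joint law is correct. The part concerning $\mathbf V'\setminus\mathbf K$ is independent of it in both models. This completes the induction and defines $\widehat{\mathcal M}$.

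*Simulation.* Evaluate each world in topological order, drawing responses on demand and storing them. To draw $R_{\mathbf H}(\mathbf w)$, first obtain its trace from earlier blocks, and then sample bit by bit. The recursion has bounded size because $\mathcal G$ is fixed.

Each bit has an exactly computable conditional probability $\pi$. Draw a uniform multiple of $2^{-k'}$ in $[0,1)$ and output 1 if it is below $\pi$. This never chooses a bit of probability zero. Polynomially large $k'$ gives total error at most $2^{-k}$.

Setting all coins to zero yields, deterministically, an outcome of positive probability in $\widehat{\mathcal M}$. Under the promise of $\mathrm{LIFT}(\mathcal G)$, testing that outcome decides the query. ■

*Proof of Theorem 4.3.* The easy half of (a) is Theorem 4.2. For the easy half of (b), let the trace record $R_V(\mathbf w)$ for all $V\in\mathbf K$, and use agreement of the recorded laws as the induction hypothesis. The presentation now gives the required probabilities directly. The rest of the proof is unchanged.

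The hard halves follow from Lemmas B.2 and C.1, by the proof of Theorem 4.1 with $\delta=0$. The time bound follows as in Corollary 3.1.

For (c), it remains to prove the upper bound. With complete C-components, a compatible law of the response functions is any product of laws, one for each component. By (2.1), matching Layer 2 imposes on each factor $2^{\mathrm{poly}(N)}$ linear equations. Their coefficients are 0 or 1, and their right-hand sides are rationals of polynomial length.

A basic feasible solution has support size and bit length at most $2^{\mathrm{poly}(N)}$. Each point of its support is a table of exponential size. A nondeterministic exponential-time machine can guess these solutions, verify them and evaluate the query. By the promises, a valid guess exists and all valid guesses give the same answer. So any language that reduces to $\mathrm{LIFT}(\mathcal G)$ lies in $\mathrm{NEXP}\cap\mathrm{coNEXP}$. ■

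## Appendix E Small Models

We use one more published result.

**Easy witness theorem** [Impagliazzo et al. 2002, Williams 2013]. Suppose $\mathrm{NEXP}\subseteq\mathrm{P/poly}$. For every exponential-time verifier with exponentially long witnesses, every input that has a witness has one given by the truth table of a polynomial-size circuit.

*Proof of Theorem 4.4.* *1 implies 2.* Merge exogenous variables with the same readers, so that at most $c=2^{|\mathbf V|}$ remain. Replace each by a uniform choice among $D$ independent samples of it.

Each Layer 2 term of the new model is an average over tuples of sample indices, and its expectation is the old value. Two tuples give independent summands unless they share a coordinate, so the variance is at most $c/D$. There are $2^{\mathrm{poly}(N)}$ terms. By Chebyshev's inequality and a union bound, some choice of samples is $2^{-k}$-close when $D=2^{\mathrm{poly}(N+k)}$ is large enough.

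The truth tables of the resulting mechanisms have exponential size. Given the presentation and $1^k$, an exponential-time verifier can check their closeness. By the easy witness theorem, some accepted list of tables is computed by a polynomial-size circuit. Restrictions of that circuit are the required mechanisms.

*2 implies 3.* Take $k$ to be a sufficiently large constant.

*3 implies 1.* We use the folklore census argument. Let $\Lambda$ be NEXP-complete, and define

$$\Lambda_1=\{(\xi,c):\xi\in\Lambda\},\qquad \Lambda_0=\{(\xi,c):\Lambda\text{ contains at least }c\text{ strings of length }|\xi|\text{ other than }\xi\}.$$

Both languages are in NEXP. Let $c_n$ be the number of strings of length $n$ in $\Lambda$. For $|\xi|=n$, the pair $(\xi,c_n)$ lies in $\Lambda_{\Lambda(\xi)}$ and not in the other language.

Take the disjoint union of the systems of Lemma C.1 for these $2^n$ pairs. It is satisfiable and has a succinct description of size $\mathrm{poly}(n)$. Lemma B.1 gives a presentation of polynomial size. Statement 3 then gives a $\delta_0$-close compatible circuit SCM of polynomial size.

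Apply the proof of Theorem 4.1 to each subsystem. If $\delta_0$ is a sufficiently small constant, the decoded output of the subsystem for $\xi$ equals $\Lambda(\xi)$ with probability at least $2/3$. Decoding requires at most three evaluations of the circuit SCM on the same unit. Take a majority over $O(n)$ independent units, and fix a choice of units that is correct for all $2^n$ inputs. This is a polynomial-size circuit for $\Lambda$, so $\mathrm{NEXP}\subseteq\mathrm{P/poly}$.

*The tame case.* Use the sampler of Appendix D as the mechanisms. Give each block a single string of coins, shared with its whole C-component and reused for every $\mathbf w$. This is compatible because the components are complete.

The event defining $Q[\mathbf S](\mathbf v)$ calls each block at only one parent value, the restriction of $\mathbf v$. Reusing coins therefore leaves its probability unchanged, apart from rounding. Polynomially many coins make the rounding error, summed over all $\mathbf v$, at most $2^{-k}$. ■
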